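# GLOBAL COMPLEXITY OF LINEARLY CONSTRAINED LAGRANGIAN SCHEMES FOR CONVEX AND MONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We introduce a damped, path-following variant of the linearly constrained Lagrangian method and bound the number of its subproblems. For any feasible convex program with $m$ inequality constraints over a compact convex set, it reaches relative accuracy $\varepsilon$ after $O(\sqrt m\,\ln(2m/\varepsilon))$ subproblems. In each subproblem the constraint functions enter only through one linear combination and one linearization. The bound does not depend on the number of variables, and it requires no smoothness, self-concordance, constraint qualification or second-order condition. The same bound, with $\nu$ in place of $m$, holds for constraint mappings that are convex with respect to a cone having a barrier with parameter $\nu$. It also holds for monotone variational inequalities with such constraints, accuracy being measured by the weak gap. Conversely, for $m\ge1024$, $e^{-\sqrt m}\le\varepsilon\le m^{-3}$ and at least $2m+1$ variables, every deterministic method based on such subproblems needs $\Omega(\sqrt m\,\ln(1/\varepsilon))$ of them in the worst case, even for data with Lipschitzian derivatives.

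**Key words:** linearly constrained Lagrangian method, generalized equation, convex programming, monotone operator, path following, iteration complexity, lower bound.

**AMS subject classifications.** 90C25, 90C33, 90C51, 90C60.

## 1 Introduction

This paper determines how many linearly constrained Lagrangian (LCL) subproblems are needed to solve a convex program. Up to a logarithmic factor, the answer is the square root of the number of constraints. This is the bound of interior point methods, but here it holds for arbitrary convex functions.

LCL methods go back to [14] and underlie the solver MINOS [8]. Their theory is mostly local. Izmailov and Kurennoy [6] observed that, since the subproblems contain no second derivatives, the analysis should not need them either. Using abstract Newtonian frameworks, they proved local quadratic convergence for data with Lipschitzian derivatives, assuming a unique multiplier and second-order sufficiency [6, Theorem 3.3]. This improved the result of [7]. On the global side, Friedlander and Saunders [3] proved convergence of a stabilized LCL method for twice differentiable data, assuming bounded iterates and linear independence of the constraint gradients at limit points. None of these results bounds the number of subproblems needed from a remote starting point.

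We take the observation from [6] to its end in the convex case. We dispense with differentiability altogether, as well as with locality and with all regularity assumptions on the solution.

Let $X\subset\mathbb R^n$ be a nonempty compact convex set. Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $a\preceq b$ if $b-a\in K$. Let $G:\mathbb R^n\to\mathbb R^m$ be *$K$-convex*, that is,
$$G(tx+(1-t)y)\preceq tG(x)+(1-t)G(y)\qquad\forall\,x,y\in\mathbb R^n,\ t\in[0,1].$$
Put $\mathcal D=\{x\in X\mid G(x)\preceq0\}$. For a convex function $f:\mathbb R^n\to\mathbb R$, consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal D.\tag{1.1}$$
More generally, consider the generalized equation (GE)
$$\Phi(x)+N_{\mathcal D}(x)\ni0,\tag{1.2}$$
where $\Phi$ is a monotone upper semicontinuous multifunction on $X$ with nonempty convex compact values. Problem (1.1) corresponds to $\Phi=\partial f$. These assumptions are in force throughout.

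Given a point $y^k$, a (generalized) Jacobian $J_k$ of $G$ at $y^k$, a slack $s^k$ and a multiplier estimate $\mu^k$, we study subproblems of the form
$$\begin{array}{ll}\text{minimize}& f(y)+\langle\mu^k,G(y)\rangle+P_k(\xi)\\ \text{subject to}& G(y^k)+J_k(y-y^k)+s^k+\xi=0,\quad y\in X,\end{array}\tag{1.3}$$
where $P_k$ is an explicit convex function of the slack increment $\xi$. In the original method of [14], $P_k(\xi)$ equals $\langle\mu^k,\xi\rangle$ if $s^k+\xi\in K$, and $+\infty$ otherwise. Our $P_k$ is quadratic or, for $K=\mathbb R^m_+$, piecewise linear.

It is essential that the nonlinear part of $G$ enters (1.3) only through $\langle\mu^k,G\rangle$. If nonlinear functions of $G$ were allowed, one subproblem with a large penalty parameter would solve (1.1) to the required accuracy, and counting subproblems would be pointless.

Three lines of earlier work are relevant for comparison.

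Lagrangian relaxation uses (1.3) with $P_k=0$. Cutting plane methods applied to the dual problem take $O(m\ln(m/\varepsilon))$ such subproblems [17, 9]. A nearly linear dependence on $m$ is unavoidable for price-directive decomposition with unrestricted blocks [4]. Our bound shows that using the linearized constraints reduces $m$ to $\sqrt m$.

Interior point methods take $O(\sqrt\nu\ln(\nu/\varepsilon))$ Newton steps, but they need a self-concordant barrier for the feasible set. To obtain one from a barrier for $K$, the mapping $G$ must satisfy a compatibility condition on its third derivatives [12, Chapter 5].

The closest results are the proximal path-following methods of [15, 16]. They keep an arbitrary convex objective or monotone operator in the subproblems, and they retain the $\sqrt\nu$ bound. They still require a self-concordant barrier for the constraints, so they essentially cover the case of affine $G$ in Theorem 2.1 below. Moving a nonlinear constraint into their operator would leave that constraint in the subproblem. In our scheme only the cone needs a barrier, and $G$ need only be $K$-convex. To the best of our knowledge, no bound of this kind was known for general nonlinear convex constraints.

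Section 2 analyzes an abstract scheme started at a centered point. It follows the short-step pattern of [13, 12] and uses accuracy certificates as in [9]. The new ingredient is a growth inequality for the Lagrangian, which the iteration reproduces by itself and which replaces both smoothness and second-order sufficiency. Section 3 removes the centering assumption and gives the main upper bounds. Section 4 gives the matching lower bound. Its proof uses the resisting oracle technique of [10]; related constructions for sums and maxima of functions appear in [18, 1].

All our bounds count subproblems, not arithmetic operations. They do not concern the unmodified LCL iteration or nonconvex problems.

We end this section with notation and some standard facts. By $K^*$ we denote the dual cone, and by $\partial G(y)$ the Clarke generalized Jacobian. Let $\partial_KG(y)$ be the set of matrices $J$ such that
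$$G(x)-G(y)-J(x-y)\in K\qquad\forall\,x\in\mathbb R^n.$$
By Lemma 5.1 in the Appendix, $\partial G(y)\subset\partial_KG(y)$.

Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu\ge1$. One can take $\nu=m$ for $K=\mathbb R^m_+$, and $\nu=p$ for the cone of positive semidefinite $p\times p$ matrices. Every cone $K\subset\mathbb R^m$ as above has such a barrier with $\nu\le m$ [5]. For $s\in\operatorname{int}K$ put
$$\|d\|_s=\langle F''(s)d,d\rangle^{1/2},\qquad\|u\|_s^*=\langle F''(s)^{-1}u,u\rangle^{1/2}.$$
We use the following properties [12, Chapter 2], [11, Chapter 4]. First, for $t>0$,
$$\langle F'(s),s\rangle=-\nu,\quad\|s\|_s=\|F'(s)\|_s^*=\sqrt\nu,\quad F'(ts)=\frac{F'(s)}t,\quad F''(ts)=\frac{F''(s)}{t^2}.\tag{1.4}$$
Second,
$$\|d\|_s\le-\langle F'(s),d\rangle\qquad\forall\,d\in K.\tag{1.5}$$
Third, if $\rho=\|d\|_s<1$, then $s+d\in\operatorname{int}K$ and
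$$\|u\|^*_{s+d}\le\frac{\|u\|_s^*}{1-\rho},\qquad\|F'(s+d)-F'(s)-F''(s)d\|_s^*\le\frac{\rho^2}{1-\rho}.\tag{1.6}$$

## 2 Centered starting points

In this section we introduce the abstract scheme, prove its rate of convergence, and give two realizations of it. From now on $\gamma=1/100$.

The iterate consists of points $x^k,y^k\in X$, a matrix $J_k\in\partial_KG(y^k)$, vectors $s^k,\mu^k\in\mathbb R^m$ and a number $\tau_k>0$. Iteration $k$ computes
$$y^{k+1}\in X,\quad\varphi^{k+1}\in\Phi(y^{k+1}),\quad J_{k+1}\in\partial_KG(y^{k+1}),\quad\xi^k,\eta^k\in\mathbb R^m$$
satisfying the linearized constraint
$$G(y^k)+J_k(y^{k+1}-y^k)+s^k+\xi^k=0\tag{2.1}$$
and conditions (ii) and (iii) below. The vector $\eta^k$ plays the role of a multiplier for (2.1). The remaining quantities are updated by
$$x^{k+1}=\frac{x^k+y^{k+1}}2,\quad s^{k+1}=\frac{s^k-G(y^{k+1})}2,\quad\mu^{k+1}=\mu^k+\frac{\eta^k}2,\quad\tau_{k+1}=\Big(1-\frac1{200\sqrt\nu}\Big)\tau_k.\tag{2.2}$$
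As in the classical method, the constraints are linearized at the solution of the previous subproblem. The averages $x^k$ serve only as the output.

**Theorem 2.1** *Consider the scheme (2.1), (2.2), and assume that the following properties hold.*

*(i) (Centered starting point) We have $x^0=y^0$, $s^0=-G(y^0)\in\operatorname{int}K$, and*
$$\|\mu^0+\tau_0F'(s^0)\|^*_{s^0}\le\gamma\tau_0.$$
*Moreover, some $\varphi^0\in\Phi(y^0)$ satisfies $\langle\varphi^0+J_0^{\mathrm T}\mu^0,x-y^0\rangle\ge-\gamma^2\tau_0$ for all $x\in X$.*

*(ii) (Precision of the barrier model) At each iteration,*
$$\big\|\eta^k+2(\mu^k+\tau_kF'(s^k))+\tau_kF''(s^k)\xi^k\big\|^*_{s^k}\le\frac{\tau_k}{10}\big(\|\xi^k\|_{s^k}+\gamma\big).$$

*(iii) (Precision in solving the subproblem) At each iteration,*
$$\langle\varphi^{k+1}+J_{k+1}^{\mathrm T}\mu^k+J_k^{\mathrm T}\eta^k,\;x-y^{k+1}\rangle\ge-\frac{\gamma^2\tau_k}{10}\qquad\forall\,x\in X.$$

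*Then every iterate satisfies $s^k\in\operatorname{int}K$, so that (ii) is meaningful at the next iteration. Furthermore, $\mu^k\in K^*$, $G(x^k)\preceq-s^k$, $\|\xi^k\|_{s^k}\le3\gamma$, and*
$$\langle\varphi,x-x^k\rangle+\langle\mu^k,G(x)\rangle\ge-2\nu\tau_k\qquad\forall\,x\in X,\ \forall\,\varphi\in\Phi(x).\tag{2.3}$$
*If $\Phi=\partial f$, then also*
$$f(x)+\langle\mu^k,G(x)\rangle\ge f(x^k)-2\nu\tau_k\qquad\forall\,x\in X.\tag{2.4}$$

**Proof.** Define the linearization errors
$$E_k(x)=G(x)-G(y^k)-J_k(x-y^k)\in K$$
and the affine functions
$$a_0(x)=\langle\varphi^0,x-y^0\rangle,\qquad a_{k+1}(x)=\tfrac12a_k(x)+\tfrac12\langle\varphi^{k+1},x-y^{k+1}\rangle.$$
By (2.2), there are weights $\lambda_{kj}\ge0$ with $\sum_{j=0}^k\lambda_{kj}=1$ such that
$$x^k=\sum_j\lambda_{kj}y^j,\qquad s^k=-\sum_j\lambda_{kj}G(y^j),\qquad a_k(x)=\sum_j\lambda_{kj}\langle\varphi^j,x-y^j\rangle.$$
Hence $K$-convexity gives $G(x^k)\preceq-s^k$, and monotonicity gives
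$$a_k(x)\le\langle\varphi,x-x^k\rangle\qquad\forall\,x\in X,\ \forall\,\varphi\in\Phi(x).\tag{2.5}$$
In particular, $a_k(x^k)\le0$.

We prove by induction that
$$s^k\in\operatorname{int}K,\qquad\|\mu^k+\tau_kF'(s^k)\|^*_{s^k}\le\gamma\tau_k,\tag{2.6}$$
and that the growth inequality
$$a_k(x)+\langle\mu^k,G(x)+s^k\rangle\ge\tfrac13\langle\mu^k,E_k(x)\rangle-\gamma^2\tau_k\qquad\forall\,x\in X\tag{2.7}$$
holds. Note that (2.6) and (1.5) imply
$$\langle\mu^k,d\rangle\ge(1-\gamma)\tau_k\|d\|_{s^k}\qquad\forall\,d\in K,\tag{2.8}$$
so that $\mu^k\in K^*$.

For $k=0$, property (2.6) is assumed. Since $J_0(x-y^0)=G(x)+s^0-E_0(x)$, assumption (i) gives (2.7) with $1$ in place of $1/3$. This is stronger than (2.7), because $\langle\mu^0,E_0(x)\rangle\ge0$.

Suppose now that (2.6) and (2.7) hold for some $k$. Dividing $\Phi$, $\mu^k$ and $\eta^k$ by $\tau_k$, we may assume that $\tau_k=1$. We omit the index $k$, except in $x^k$ and $J_k$, and mark the index $k+1$ by a plus sign. We write $y=y^{k+1}$ and $\varphi=\varphi^{k+1}$. All norms are taken at $s$ unless indicated otherwise. Put
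$$D=E(y)\in K,\qquad Z=E(x^k)-G(x^k)-s\in K.$$

*Step 1: two basic inequalities.* Take $x=x^k$ in (2.7). Since $a(x^k)\le0$ and $-G(x^k)-s\in K$, we get $\langle\mu,Z\rangle\le3\gamma^2$. By (2.8),
$$\|Z\|\le0.031\gamma.\tag{2.9}$$

By (2.1) we have $G(y)=D-s-\xi$, and therefore
$$J_k(x-y)=G(x)+s+\xi-E(x),\qquad J_{k+1}(x-y)=G(x)+s+\xi-D-E^+(x).$$
Thus (iii) says that for all $x\in X$
$$\langle\varphi,x-y\rangle+\langle\mu+\eta,G(x)+s+\xi\rangle-\langle\mu,D+E^+(x)\rangle-\langle\eta,E(x)\rangle\ge-0.1\gamma^2.\tag{2.10}$$

*Step 2: the step and the linearization error are small.* Add (2.10) at $x=x^k$ to (2.7) at $x=y$. By (2.5), $a(y)+\langle\varphi,x^k-y\rangle\le0$. The terms $\langle\mu,G(x^k)+s\rangle$ and $-\langle\mu,E^+(x^k)\rangle$ are nonpositive as well. Dropping all these terms and using (2.9), we obtain
$$\tfrac13\langle\mu,D\rangle-\langle\eta,\xi\rangle\le1.1\gamma^2-\langle\eta,Z\rangle\le1.1\gamma^2+0.031\gamma\|\eta\|^*.\tag{2.11}$$

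Let $t=\|\xi\|/\gamma$. By (ii) and (2.6), $\|\eta+F''(s)\xi\|^*\le(0.1t+2.1)\gamma$. Hence
$$\|\eta\|^*\le(1.1t+2.1)\gamma,\qquad\langle\eta,\xi\rangle\le(2.1t-0.9t^2)\gamma^2\le1.225\gamma^2.\tag{2.12}$$
Since $\langle\mu,D\rangle\ge0$, relations (2.11) and (2.12) give
$$0.9t^2-2.1t\le1.1+0.031(1.1t+2.1),$$
which is false for $t\ge3$. Therefore
$$\|\xi\|\le3\gamma,\qquad\|\eta\|^*\le5.4\gamma.\tag{2.13}$$
Returning to (2.11), we get $\langle\mu,D\rangle\le3(1.1+0.168+1.225)\gamma^2\le7.5\gamma^2$. By (2.8),
$$\|D\|\le0.08\gamma.\tag{2.14}$$

*Step 3: the growth inequality is reproduced.* By (2.2), $s^+=s+(\xi-D)/2$ and $\mu^+=\mu+\eta/2$. This gives the identity
$$\tfrac12\langle\mu,G(x)+s\rangle+\tfrac12\langle\mu+\eta,G(x)+s+\xi\rangle-\tfrac12\langle\mu,D\rangle=\langle\mu^+,G(x)+s^+\rangle+\tfrac14\langle\eta,\xi+D\rangle.$$
Also, $\tfrac12\mu=\tfrac13\mu^++\tfrac16(\mu-\eta)$. Hence the average of (2.7) and (2.10) reads
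$$\begin{aligned}a^+(x)+\langle\mu^+,G(x)+s^+\rangle\ge{}&\tfrac13\langle\mu^+,E^+(x)\rangle+\tfrac16\langle\mu-\eta,E^+(x)\rangle+\tfrac16\langle\mu+3\eta,E(x)\rangle\\&-0.55\gamma^2-\tfrac14\langle\eta,\xi+D\rangle.\end{aligned}$$
By (2.8) and (2.13), both $\mu-\eta$ and $\mu+3\eta$ belong to $K^*$. So the second and third terms on the right are nonnegative. By (2.12)–(2.14),
$$0.55\gamma^2+\tfrac14\langle\eta,\xi+D\rangle\le\Big(0.55+\frac{1.225+0.432}4\Big)\gamma^2\le0.97\gamma^2.$$
Since $\tau^+\ge0.995$, this proves (2.7) for $k+1$.

*Step 4: centrality is restored.* The increment $d=s^+-s=(\xi-D)/2$ satisfies $\|d\|\le1.54\gamma$. Hence $s^+\in\operatorname{int}K$. Write
$$\mu^++F'(s^+)=\tfrac12\big[\eta+2(\mu+F'(s))+F''(s)\xi\big]-\tfrac12F''(s)D+\big[F'(s^+)-F'(s)-F''(s)d\big].$$
By (ii), (2.14) and (1.6), respectively, the dual norms of the three terms are at most $0.2\gamma$, $0.04\gamma$ and $0.025\gamma$. Passing to the norm at $s^+$ by (1.6), and then using (1.4), we obtain
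$$\|\mu^++\tau^+F'(s^+)\|^*_{s^+}\le0.27\gamma+(1-\tau^+)\sqrt\nu=0.77\gamma\le\gamma\tau^+.$$
This completes the induction.

Finally, (1.4) and (2.6) give $\langle\mu^k,s^k\rangle\le(\nu+\gamma\sqrt\nu)\tau_k$. Then (2.7) implies
$$a_k(x)+\langle\mu^k,G(x)\rangle\ge-2\nu\tau_k\qquad\forall\,x\in X.$$
Together with (2.5), this gives (2.3). If $\Phi=\partial f$, then $a_k(x)\le f(x)-\sum_j\lambda_{kj}f(y^j)\le f(x)-f(x^k)$, which gives (2.4). ∎

**Remark 2.1** In the local theory, the linearization error is controlled by Lipschitz continuity of $G'$, and the step by second-order sufficiency. Here (2.7) does both jobs: the Lagrangian grows at least like a fixed fraction of the linearization error itself. The distance $\|y^{k+1}-y^k\|$ is never estimated and need not be small.

We now give two ways to satisfy (ii) and (iii).

The first works for every cone. Define $\xi^k$ by (2.1), and define $\eta^k$ by requiring the left-hand side in (ii) to vanish. Then (iii) holds if $y^{k+1}$, $\varphi^{k+1}$ and $J_{k+1}$ come from a solution of the GE
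$$\Phi(y)+\partial G(y)^{\mathrm T}\mu^k+J_k^{\mathrm T}\Big(\tau_kF''(s^k)\big(G(y^k)+J_k(y-y^k)+s^k\big)-2\big(\mu^k+\tau_kF'(s^k)\big)\Big)+N_X(y)\ni0.\tag{2.15}$$
This is a monotone variational inequality over $X$ alone, and it has a solution by Lemmas 5.1 and 5.2. For $\Phi=\partial f$, Lemma 5.1 shows that (2.15) is the optimality condition of (1.3) with
$$P_k(\xi)=2\langle\mu^k+\tau_kF'(s^k),\xi\rangle+\frac{\tau_k}2\|\xi\|^2_{s^k}.\tag{2.16}$$

The second realization concerns problem (1.1) with $K=\mathbb R^m_+$ and $F(s)=-\sum_i\ln s_i$. It needs no quadratic term. Let
$$t_j=\frac\gamma{\sqrt m}\big(1.1^j-1\big),\qquad j=0,1,\dots,$$
and let $\chi$ be the even convex function that interpolates $t^2/2$ linearly between consecutive points $t_j$. Put
$$P_k(\xi)=2\langle\mu^k+\tau_kF'(s^k),\xi\rangle+\tau_k\sum_{i=1}^m\chi(\xi_i/s^k_i).\tag{2.17}$$

**Proposition 2.1** *Let $K=\mathbb R^m_+$, $F(s)=-\sum_i\ln s_i$, $\Phi=\partial f$, and let assumption (i) of Theorem 2.1 hold.*

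*Then at each iteration subproblem (1.3) with $P_k$ from (2.17) has a solution. Any solution, with its associated subgradients and multiplier, satisfies (ii) and (iii). Moreover, the subproblem is equivalent to minimizing $f+\langle\mu^k,G\rangle$ plus a linear function of $O(m\ln(m+1))$ auxiliary variables, subject to $y\in X$, $m$ linear equations, and bounds on the auxiliary variables.*

**Proof.** After elimination of $\xi$, the objective function is finite and convex, so it attains its minimum on $X$. By the subdifferential sum rule and Lemma 5.1, any minimizer satisfies (iii) with zero right-hand side, for some $\eta^k\in-\partial P_k(\xi^k)$.

On $[t_j,t_{j+1}]$ the slope of $\chi$ is the midpoint of this interval, and the length of the interval is $(t_j+\gamma/\sqrt m)/10$. Hence every subgradient of $\chi$ at $t$ differs from $t$ by at most $(|t|+\gamma/\sqrt m)/10$. Since $\|\xi\|_s^2=\sum_i(\xi_i/s_i)^2$ and $(\|u\|^*_s)^2=\sum_i(s_iu_i)^2$, the triangle inequality gives (ii).

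By Theorem 2.1, every solution therefore satisfies $|\xi_i|\le3\gamma s_i^k$ for all $i$. Let $\bar\jmath=O(\ln(m+1))$ be the least index with $t_{\bar\jmath}\ge4\gamma$. The bounds $|\xi_i|\le t_{\bar\jmath}s^k_i$ are inactive at all solutions, so adding them changes neither the solutions nor the multipliers. Within these bounds $\chi$ has $2\bar\jmath$ linear pieces. By convexity, $\xi_i$ can then be replaced by a sum of $2\bar\jmath$ bounded variables with linear costs. ∎

## 3 Problems without constraint qualifications

We now dispose of assumption (i). The feasible set need only be nonempty, and no feasible point has to be known. Multipliers may be nonunique or may fail to exist.

Fix $e\in\operatorname{int}K$ such that
$$-e\preceq G(x)\preceq e\qquad\forall\,x\in X.\tag{3.1}$$
This can always be achieved by scaling $e$, and it sets the unit in which infeasibility is measured. Given $\varepsilon\in(0,1]$, put $M=2/\varepsilon$ and $T=200\nu$. Introduce one elastic variable $t$ and the data
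$$\widetilde X=X\times[0,T],\qquad\widetilde\Phi(x,t)=\Phi(x)\times\{M\},\qquad\widetilde G(x,t)=G(x)-te.\tag{3.2}$$
For problem (1.1), this corresponds to the objective function $f(x)+Mt$. Set
$$\mu^0=-\frac M\nu F'(e),\qquad\tau_0=\frac{MT}\nu.\tag{3.3}$$
By (1.5), $\mu^0\in K^*$. The initial subproblem is
$$\Phi(y)+\partial G(y)^{\mathrm T}\mu^0+N_X(y)\ni0.\tag{3.4}$$
It has a solution $y^0$ by Lemma 5.2. For problem (1.1), it amounts to minimizing $f+\langle\mu^0,G\rangle$ over $X$.

By the *elastic LCL method* we mean the scheme of Section 2 applied to the data (3.2) and started from $(y^0,T)$, $\mu^0$ and $\tau_0$, with the subgradients supplied by (3.4). We denote its averaged iterates by $(x^k,\bar t_k)$.

**Proposition 3.1** *Under (3.1), the starting point of the elastic LCL method satisfies assumption (i) of Theorem 2.1.*

**Proof.** By (1.4), $\langle\mu^0,e\rangle=M$. Hence the $t$-component of $\widetilde\Phi+(\partial\widetilde G)^{\mathrm T}\mu^0$ vanishes, and (3.4) gives the last inequality in (i).

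Both $e+G(y^0)$ and $e-G(y^0)$ belong to $K$. By (1.5) and (1.4),
$$2\|G(y^0)\|_e\le\|e+G(y^0)\|_e+\|e-G(y^0)\|_e\le-2\langle F'(e),e\rangle=2\nu.$$
Thus $\rho:=\|G(y^0)\|_{Te}\le\nu/T=1/200$, and so $s^0=Te-G(y^0)\in\operatorname{int}K$. Since $\mu^0=-\tau_0F'(Te)$, property (1.6) gives
$$\|\mu^0+\tau_0F'(s^0)\|^*_{s^0}=\tau_0\|F'(s^0)-F'(Te)\|^*_{s^0}\le\frac{\tau_0\rho}{(1-\rho)^2}\le\gamma\tau_0.$$
∎

We can now state the main upper bounds. Like (3.1), the bounds by $1$ in their assumptions only fix the scale.

**Theorem 3.1** *Let $\mathcal D\ne\emptyset$, let (3.1) hold, and let $\langle\varphi,x-x'\rangle\le1$ for all $x,x'\in X$ and $\varphi\in\Phi(x)$. Let $\varepsilon\in(0,1]$.*

*Then the elastic LCL method with subproblems (2.15) is well defined, and for every*
$$k\ge200\sqrt\nu\,\ln\frac{800\nu}{\varepsilon^2}\tag{3.5}$$
*the point $x^k\in X$ satisfies*
$$G(x^k)\preceq\varepsilon e,\qquad\langle\varphi,x^k-x\rangle\le\varepsilon\quad\forall\,x\in\mathcal D,\ \forall\,\varphi\in\Phi(x).\tag{3.6}$$
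*The same estimates hold if the subproblems are solved only to the precision required in (ii) and (iii).*

**Proof.** Theorem 2.1 applies by Proposition 3.1. We have $2\nu\tau_0=800\nu/\varepsilon$, so (2.2) and (3.5) give $2\nu\tau_k\le\varepsilon$.

Let $x\in\mathcal D$ and $\varphi\in\Phi(x)$. Since $\langle\mu^k,G(x)\rangle\le0$, inequality (2.3) at the point $(x,0)$ gives
$$\langle\varphi,x^k-x\rangle+M\bar t_k\le\varepsilon.$$
As $\bar t_k\ge0$, this proves the second part of (3.6). As $\mathcal D\neq\emptyset$, it also gives $M\bar t_k\le1+\varepsilon\le2$, that is, $\bar t_k\le\varepsilon$. Finally, $G(x^k)\preceq\bar t_ke$ by Theorem 2.1. ∎

The second part of (3.6) is the usual bound on the weak, or Minty, gap of GE (1.2). For problem (1.1) with optimal value $f^*$, we call $x\in X$ an *$\varepsilon$-solution* if
$$G(x)\preceq\varepsilon e,\qquad f(x)\le f^*+\varepsilon.$$

**Theorem 3.2** *Let $\mathcal D\ne\emptyset$, let (3.1) hold, and let $\max_Xf-\min_Xf\le1$. Let $\varepsilon\in(0,1]$.*

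*Then the elastic LCL method with subproblems (1.3), (2.16) is well defined, and $x^k$ is an $\varepsilon$-solution of (1.1) for every $k$ satisfying (3.5). For $K=\mathbb R^m_+$ with the logarithmic barrier, so that $\nu=m$, the same is true with the piecewise linear model (2.17) in place of (2.16).*

**Proof.** Theorem 2.1 applies by Propositions 3.1 and 2.1, and again $2\nu\tau_k\le\varepsilon$. Let $\bar x$ solve (1.1). Inequality (2.4) at $(\bar x,0)$ gives
$$f(x^k)+M\bar t_k\le f^*+\varepsilon.$$
Hence $f(x^k)\le f^*+\varepsilon$ and $M\bar t_k\le2$. Thus $G(x^k)\preceq\bar t_ke\preceq\varepsilon e$. ∎

**Remark 3.1** Theorem 3.2 is a reduction that preserves structure. Take any class of convex functions that is closed under nonnegative linear combinations and contains the convex quadratics. Then a program with $m$ constraints from this class reduces to $O(\sqrt m\ln(2m/\varepsilon))$ minimizations of a single function from the class over $X\times[0,T]$. Convex polynomials of degree at most $d$, for $d\ge2$, form one such class.

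For a matrix-convex constraint of order $p$, the count is $O(\sqrt p\ln(2p/\varepsilon))$, although the multiplier has $p(p+1)/2$ entries. With the model (2.16), the subproblems contain no semidefinite constraint other than those already in $X$.

## 4 Worst-case problems with Lipschitzian derivatives

In this section we show that no other deterministic choice of multipliers, linearizations or functions $P_k$ improves the order of the bound in Theorem 3.2. Smoothness of the data does not help either.

Let $K=\mathbb R^m_+$, $e=(1,\dots,1)$, and
$$X=\{(w,t)\in\mathbb R^{n-1}\times\mathbb R\mid\|w\|_2\le1,\ 0\le t\le1\},\qquad f(w,t)=t.$$
Let $\mathcal P(m,n)$ be the class of problems (1.1) with this $X$ and $f$ that have a strictly feasible point and whose constraint functions $G_i$ are convex, satisfy $|G_i|\le1$ on $X$, and have gradients that are Lipschitz-continuous with constant $1$.

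A method knows $X$, $f$ and $m$, and it accesses $G$ by *calls of rank $r$*. In such a call it specifies a vector $\mu\in\mathbb R^m_+$, a matrix $B\in\mathbb R^{r\times n}$, and a closed convex function $\psi:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ that is finite somewhere on $BX$. It receives some solution $y$ of
$$\text{minimize }\langle\mu,G(x)\rangle+\psi(Bx)\quad\text{subject to }x\in X,\tag{4.1}$$
together with $G(y)$ and $G'(y)$. Alternatively, it may name a point $y\in X$ and receive $G(y)$ and $G'(y)$; this also counts as a call. A method is *deterministic* if each call, and the final output, is determined by the earlier answers.

Since $f$ is linear here, every subproblem (1.3) is a call of rank $m+1$, whatever $s^k$, $J_k$ and $P_k$ are. The same holds for the elastic LCL method, because the elastic variable can be minimized out and absorbed into $\psi$. More generally, (4.1) allows any $r$ linear constraints, or any convex penalty on them.

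**Theorem 4.1** *Let $m\ge8$, $r\ge1$, $n\ge m+r$, and let $k\ge0$ be an integer with $k+1\le m/2$.*

*Then for every deterministic method making at most $k$ calls of rank $r$, there exist a problem in $\mathcal P(m,n)$ and valid answers to the calls such that the output is not an $\varepsilon$-solution for any*
$$\varepsilon<\frac1{32m^2}\exp\Big(-\frac{8(k+1)}{\sqrt m}\Big).$$

**Proof.** Put $N=k+1$. We may assume that there are exactly $k$ calls, and we regard the output as a point named in call number $N$. Set
$$a=\sqrt{2/m},\qquad q=1-a,\qquad\beta=a^2/q,\qquad b=1/\sqrt m,\qquad h=abq^{2N}/4.$$
Then $a\le1/2$, $2/m\le\beta\le4/m$, and $\beta N\le2$.

Let $\pi(z)$ equal $0$ for $z\le0$, $z^2/(2h)$ for $0\le z\le h$, and $z-h/2$ for $z\ge h$. This function is convex, its derivative takes values in $[0,1]$ and is Lipschitz-continuous with constant $1/h$, and
$$z-h/2\le\pi(z)\le\max\{0,z\}.\tag{4.2}$$

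*Step 1: the family of problems.* Given orthonormal vectors $p^1,\dots,p^N\in\mathbb R^{n-1}$ and distinct indices $i_1,\dots,i_N$, put
$$z_0(w)=b,\qquad z_j(w)=\langle p^j,w\rangle,\qquad S_j(w)=\beta\sum_{l=1}^j\pi(z_l(w)).$$
Define
$$Q_{i_j}=S_{j-1}+\pi(z_{j-1}-z_j-h),\quad j=1,\dots,N,\qquad Q_i=S_N\ \text{ for all other } i,$$
and let $G_i(w,t)=hQ_i(w)/3-t$.

The functions $Q_i$ are convex. Their gradients are Lipschitz-continuous with constant $(\beta+2)/h\le3/h$. On the unit ball, $0\le Q_i\le\beta\sqrt N+2\le3$. Since $h<1$, the problem belongs to $\mathcal P(m,n)$; the points of $X$ with $t=1$ are strictly feasible.

For $1\le j\le N$, define the truncated functions
$$Q^j_i=Q_i\ \text{ if } i\in\{i_1,\dots,i_j\},\qquad Q_i^j=S_j\ \text{ otherwise},$$
and let $G^j$ be the corresponding constraint mapping. It depends only on $p^1,\dots,p^j$ and $i_1,\dots,i_j$. We have $G_i\ge G_i^j$ everywhere, with equality at every point where
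$$z_j\le h,\qquad z_{j+1}=\dots=z_N=0.\tag{4.3}$$
The difference $G_i-G_i^j$ is nonnegative and differentiable, so the gradients also coincide at such points.

*Step 2: answering the calls.* We choose $p^j$ and $i_j$ after seeing call $j$, and we answer this call using $G^j$. Let $p^j$ be a unit vector orthogonal to

- the vectors $p^1,\dots,p^{j-1}$;
- the $w$-parts of the points $y^1,\dots,y^{j-1}$ from the earlier calls;
- the $w$-parts of the rows of the current matrix $B$, or of the currently named point.

These are at most $2(N-1)+r\le n-2$ vectors, so such $p^j$ exists.

If the call names a point $y^j$, take any unused index $i_j$. Then $z_j=0$ at $y^j$.

If the call is of the form (4.1), let $i_j$ be an unused index with the smallest weight $\mu_i$. Let $W$ be the total weight of the $m-j\ge m/2$ indices that remain unused. Then
$$\mu_{i_j}\le2W/m\le\beta W.$$
Take a solution of (4.1) with $G^j$ in place of $G$. Moving it along $(p^j,0)$ does not change $Bx$. The only part of the objective function that changes is $h/3$ times
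$$\mu_{i_j}\pi(z_{j-1}-z_j-h)+\beta W\pi(z_j).$$
For $z_j\ge h$, the derivative of this expression in $z_j$ is at least $\beta W-\mu_{i_j}\ge0$. So if $z_j>h$, we can decrease $z_j$ to $h$ without increasing the objective function, and the point stays in $X$. Hence there is a solution $y^j$ with $z_j\le h$, and we return it.

The later vectors $p^l$ are chosen orthogonal to the $w$-part of $y^j$. Therefore (4.3) holds at $y^j$, and the reported values and gradients are those of the final mapping $G$. Since $\mu\ge0$ and $G\ge G^j$ with equality at $y^j$, the point $y^j$ also solves (4.1) for $G$. Thus all answers are valid. The output $(\hat w,\hat t)$ satisfies $z_N(\hat w)=0$.

*Step 3: the error of the output.* Let
$$L_j=\beta\sum_{l=1}^{j-1}z_l+z_{j-1}-z_j.$$
The point $w=\sum_{j=1}^Nbq^jp^j$ lies in the unit ball. By (4.2) and Lemma 5.3(a), all $Q_i$ are at most $ab$ at this point. Hence $f^*\le hab/3$.

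On the other hand, (4.2) gives
$$Q_{i_j}\ge L_j-\beta Nh/2-3h/2\ge L_j-5h/2.$$
By Lemma 5.3(b), $\max_jL_j(\hat w)\ge ab+4h$. Therefore $\max_iQ_i(\hat w)\ge ab+3h/2$.

If $(\hat w,\hat t)$ is an $\varepsilon$-solution, then
$$\frac h3\Big(ab+\frac{3h}2\Big)\le\hat t+\varepsilon\le\frac{hab}3+2\varepsilon.$$
Thus $\varepsilon\ge h^2/4=q^{4N}/(32m^2)$. Finally, $q=1-a\ge4^{-a}$ for $0\le a\le1/2$, so $q^{4N}\ge\exp(-8N/\sqrt m)$. ∎

Combining the two bounds, we obtain the following.

**Theorem 4.2** *Let $m\ge1024$, $n\ge2m+1$, and $\exp(-\sqrt m)\le\varepsilon\le m^{-3}$.*

*Then the least number of calls of rank $m+1$ with which a deterministic method is guaranteed to find an $\varepsilon$-solution of every problem in $\mathcal P(m,n)$ is $\Theta(\sqrt m\,\ln(1/\varepsilon))$, with absolute constants. The elastic LCL method attains this order.*

**Proof.** The upper bound follows from Theorem 3.2, since $800m/\varepsilon^2\le\varepsilon^{-3}$.

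For the lower bound, suppose that $k$ calls suffice. By Theorem 4.1,
$$k+1\ge\min\Big\{\frac m2,\ \frac{\sqrt m}8\ln\frac1{32m^2\varepsilon}\Big\}.$$
We have $32m^2\le m^{5/2}\le\varepsilon^{-5/6}$ and $m\ge\sqrt m\ln(1/\varepsilon)$. Hence $k+1\ge\sqrt m\ln(1/\varepsilon)/48$. ∎

**Remark 4.1** Placing the functions $G_i$ on the diagonal of a matrix transfers Theorem 4.1 to semidefinite constraints of order $m$. Theorem 4.1 says nothing about randomized methods or about dimensions $n<m+r$, and it never yields more than $m/2$ calls. In particular, it does not conflict with the local quadratic convergence established in [6].

## 5 Appendix

The first two lemmas are standard. We include their short proofs.

**Lemma 5.1** *A $K$-convex mapping $G:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz-continuous. The multifunction $\partial G$ is upper semicontinuous with nonempty convex compact values, and $\partial G(y)\subset\partial_KG(y)$ for all $y$. For $\mu\in K^*$, the subdifferential of the convex function $\langle\mu,G\rangle$ at $y$ equals $\partial G(y)^{\mathrm T}\mu$.*

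**Proof.** For each $\mu\in K^*$ the function $\langle\mu,G\rangle$ is finite and convex, hence locally Lipschitz-continuous. Since $K$ is pointed, $K^*$ contains a basis of $\mathbb R^m$. So $G$ is locally Lipschitz-continuous, and the stated properties of $\partial G$ hold by [2, Proposition 2.6.2].

If $G$ is differentiable at $y$, the gradient inequality for all functions $\langle\mu,G\rangle$, $\mu\in K^*$, shows that $G'(y)\in\partial_KG(y)$. The inclusion defining $\partial_KG$ is preserved under limits in $(y,J)$ and under convex combinations in $J$. Hence $\partial G(y)\subset\partial_KG(y)$.

The last assertion is the chain rule [2, Theorem 2.6.6] with a linear outer function. ∎

**Lemma 5.2** *Let $\Psi$ be an upper semicontinuous multifunction from $X$ to $\mathbb R^n$ with nonempty convex compact values. Then the GE $\Psi(y)+N_X(y)\ni0$ has a solution.*

**Proof.** Let $C$ be a closed ball containing $\Psi(X)$. By Kakutani's theorem, the multifunction
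$$(y,v)\mapsto\operatorname*{Argmin}_{x\in X}\langle v,x\rangle\times\Psi(y)$$
has a fixed point $(y,v)$ in $X\times C$. Then $v\in\Psi(y)$ and $-v\in N_X(y)$. ∎

**Lemma 5.3** *Let $a\in(0,1)$, $q=1-a$, $\beta=a^2/q$ and $z_0=b>0$. For real numbers $z_1,\dots,z_N$ put*
$$L_j=\beta\sum_{l=1}^{j-1}z_l+z_{j-1}-z_j,\qquad j=1,\dots,N.$$
*Then the following assertions hold.*

*(a) If $z_j=bq^j$ for all $j$, then $L_j=ab$ for all $j$, and $\beta\sum_{l=1}^Nz_l\le ab$.*

*(b) If $z_N=0$, then $\max_jL_j\ge ab+abq^{2N}$.*

**Proof.** In case (a) we have $\beta\sum_{l=1}^jz_l=ab(1-q^j)$ and $z_{j-1}-z_j=abq^{j-1}$. This gives both claims.

To prove (b), let $\delta=\max\{0,\max_jL_j-ab\}$ and $u_j=bq^j-z_j$. Then $u_0=0$ and, by (a),
$$u_j\le u_{j-1}+\beta\sum_{l=1}^{j-1}u_l+\delta,\qquad j=1,\dots,N.$$
The numbers $U_j=(\delta/a)q^{1-j}$ satisfy these relations as equalities, and $U_0\ge u_0$. By induction, $u_j\le U_j$ for all $j$. For $j=N$ this reads $bq^N\le(\delta/a)q^{1-N}$. Hence $\delta\ge abq^{2N-1}\ge abq^{2N}>0$, which proves (b). ∎
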